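# How Often Must a Risk-Sensitive Planner Switch Policies? Results for General Utility Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary policies are optimal for Markov decision process models (MDPs) with linear or exponential utility functions, but not with general ones. We ask how far from stationary a good policy has to be if the rewards have both signs and the utility function is only assumed to be monotone. We answer this question for finite MDPs in which every policy reaches a goal state. If there are $n$ other states, then there is a side payment, depending only on the MDP, with the following property: for every utility function, policies that receive this payment and switch at most $n$ times between stationary deterministic policies reach the optimal value. The number $n$ cannot be replaced with $n-1$. We also give a necessary and sufficient condition for the optimal value to be finite. Stationary policies do not decide finiteness, but policies with one switch do.

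## 1 Introduction

Planners for high-stakes domains should maximize the expected utility of the total reward rather than its expectation. Liu and Koenig [5] studied when the optimal expected utilities exist and are finite. Two features of their study motivate this paper. First, their finiteness conditions for linear and exponential utility functions need to be checked only for stationary deterministic policies, because such policies are optimal. No such reduction is available for general utility functions. Second, they treat rewards of both signs by bounding gains and losses separately. A planner cannot separate the two, since the actions that make large gains likely can also make large losses likely.

We therefore ask how much non-stationarity is needed to trade off gains and losses for an arbitrary utility function. Exact optimality can require infinitely many changes of the decision rule, even with one non-goal state. We show that only $n$ of them matter if the decision maker is compensated with a fixed amount of money. The amount is the same for all utility functions, however steep or irregular they are. The resulting policies have a familiar form: they take on more risk each time the wealth reaches a new target, and they retreat for good when it falls below a stop-loss level.

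## 2 Markov Decision Process Models

We consider finite MDPs with an absorbing zero-reward goal state $g$ and a set $S$ of $n\ge1$ other states. Every action has finitely many outcomes, each with a probability, a reward and a next state. Two outcomes may share their next state, which is slightly more general than the model in [5]. (Our examples can be put into that model by adding states with a single action.) We scale the rewards to lie in $[-1,1]$ and write $p$ for the smallest probability of an outcome.

Policies may be randomized and history-dependent, and SD stands for stationary deterministic. We assume throughout that the MDP is *goal-directed*:

**G:** Every policy reaches $g$ with probability one from every state.

Every policy then reaches $g$ within $n$ steps with probability at least $p^n$. To see this, start with $\{g\}$ and repeatedly add a state all of whose actions have an outcome in the current set. This exhausts $S$, since otherwise some SD policy would avoid $g$ forever.

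The *wealth* at time step $t$ is $w_t=\sum_{i<t}r_i$. We write
$$W=\lim_t w_t,\qquad M=\max_t w_t\ge0,\qquad m=\min_t w_t\le 0 .$$
The letters $c$ and $C$ denote positive constants that depend only on the MDP and can change from line to line.

## 3 Values, Side Payments and Switches

A utility function is a non-decreasing function $U:\mathbb R\to\mathbb R$. We write $U^+=\max(U,0)$ and $U^-=\max(-U,0)$. The value of a policy is defined in [5] as $\lim_T E^{s,\pi}U(w_T)$. This limit need not exist, so we use the limit inferior $\underline v^\pi_U(s)$ and the limit superior $\overline v^\pi_U(s)$, always in the direction that makes our claims stronger.

A policy is *admissible* at $s$ if $E^{s,\pi}U^-(W)<\infty$. This excludes only policies for which $E^{s,\pi}U(W)$ is $-\infty$ or of the form $\infty-\infty$. The optimal value is
$$v_U^*(s)=\sup\{\overline v^\pi_U(s):\pi\text{ is admissible at }s\}.$$
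A *side payment* of $K$ replaces $U$ with $U_K(w)=U(w+K)$.

A trajectory has *at most $L$ switches* if its time steps can be split into $L+1$ intervals, in each of which no state is assigned two different actions. A policy has at most $L$ switches if almost all of its trajectories do. The switching times may depend on the history in any way.

**Example 1.** Consider one state with two actions. Both yield reward 1 and stay with probability $1/2$, and reach the goal otherwise. On reaching the goal, the first action yields 0 or 1 with equal probability, and the second one yields $1/2$. For integers $j\ge0$, let $U(j)=j$, and let $U(j+\frac12)$ be $j$ if $j$ is even and $j+1$ if $j$ is odd. The optimal policy alternates between the actions, and a wrong action at time step $j$ costs $2^{-j-2}$. A policy with at most $L$ switches thus loses at least $2^{-L-3}$. Without a side payment, no bound on the number of switches is possible.

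Our policies have the following form. A *ladder with $L$ rungs* consists of thresholds $0=z_1\le\dots\le z_{L+1}\le\infty$, SD policies $\sigma_1,\dots,\sigma_L$ and sets $X_1,\dots,X_L\subseteq S$. It also uses a *stop-loss depth* $d$ and an SD *fallback policy* $\pi^-$. It starts on rung 1 and applies the first applicable rule on rung $j$:

1. If $s_t\notin X_j$ or $w_t<z_j-d$, then follow $\pi^-$ forever.
2. If $w_t\ge z_{j+1}$, then go to rung $j+1$, or follow $\pi^-$ forever if $j=L$.
3. Execute $\sigma_j(s_t)$.

A ladder with $L$ rungs has at most $L$ switches. The ladder without rungs is $\pi^-$.

## 4 Existing Results

### 4.1 Linear and Exponential Utility Functions

Optimal SD policies exist for linear utility functions [11]. For exponential utility functions, they were obtained under various assumptions by Denardo and Rothblum [3] and Patek [10]. Su, Grand-Clément and Petrik [14] obtained them for concave exponential utility functions and goal-directed MDPs with rewards of both signs, provided that the optimal values are finite.

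The underlying recursions with nonnegative matrices grow like a polynomial times an exponential in the horizon [12, 13, 15]. Our Lemma 4 is a counterpart in which the wealth replaces the horizon. Its proof borrows the use of Laurent expansions from the theory of Blackwell optimality [2, 9] and the use of exponential martingales from ruin theory.

### 4.2 General Utility Functions

General utility functions can be handled by adding the wealth to the state [1, 7]. Optimal policies can then depend on the wealth in a complicated way. They have more structure for special classes, such as one-switch utility functions [6]. (That term refers to preferences and is unrelated to our switches.) For the conditional value-at-risk, optimal policies can need exponential memory [8]. We know of no earlier bound on the number of switches that is uniform over all utility functions.

Liu and Koenig [5] give sufficient conditions for finite optimal values. These bound the utility function by linear or exponential functions and replace the rewards with their positive and negative parts. They are not necessary.

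## 5 New Results: Overview

**Theorem 1.** *For every goal-directed MDP with $n$ non-goal states, there exist $K$, $d$ and $\pi^-$ such that, for all utility functions $U$ and all $s\in S$,*
$$\sup\{\underline v^\rho_{U_K}(s):\rho\text{ is a ladder with at most }n\text{ rungs}\}\ \ge\ v_U^*(s).$$

The bound does not depend on the number of actions. It is exact, even among policies that are not ladders.

**Theorem 2.** *For every $n\ge1$, there exist a goal-directed MDP with $n$ non-goal states and two actions per state, and a state $s$, with the following property. For every $K$, there is a utility function $U$ with three values such that*
$$\sup\{\overline v^\pi_{U_K}(s):\pi\text{ has at most }n-1\text{ switches}\}\ <\ v_U^*(s).$$

The proof of Theorem 1 has three steps. Section 6 shows that SD policies control either tail of the total reward up to a constant factor. Sections 7.1–7.3 show that ladders control the trade-off between both tails up to constant factors. The idea is to permit one more state whenever the loss that it threatens is covered by the gain that is still attainable. Section 7.4 converts the constant factors into a side payment. Section 8 proves Theorem 2, and Section 9 derives the finiteness condition.

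## 6 Tails of the Total Reward

We repeatedly use the following *comparison principle*, which follows by integrating over level sets. If $P(X>z)\le C\,P(X'>z)$ for all $z$, then $E\chi(X)\le C\,E\chi(X')$ for all non-decreasing $\chi\ge0$. If $\chi$ vanishes on $(-\infty,z^*]$, then the assumption is needed only for $z\ge z^*-1$. The mirror image holds for non-increasing functions.

Fix an integer $b$ such that every policy reaches $g$ within $b-1$ steps with probability at least $1/2$.

**Lemma 3.** *For all policies, all states and all $x\ge0$,*
$$P(M>x+b)\le\tfrac12P(M>x),\qquad P(W>x-b)\ge\tfrac12P(M>x).$$
*The same holds with $-m$ and $-W$ in place of $M$ and $W$.*

*Proof.* When the wealth first exceeds $x$, it is at most $x+1$. With conditional probability at least $1/2$, it never again moves by more than $b-1$ from there. ∎

A *tail order* is a function $f(x)=(1+x)^{k-1}e^{-\theta x}$ on $x\ge 0$, with $\theta>0$ and an integer $k\ge1$. Shifting its argument by a constant changes it by at most a constant factor. A state is *capped* if $M\le n$ under every policy that starts there.

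**Lemma 4.** *There exist SD policies $\pi^+$ and $\pi^-$ such that, for all $s\in S$,*

**a.** *either $s$ is capped, or there is a tail order $f_s^+$ such that, for all $x\ge0$,*
$$cf^+_s(x)\le P^{s,\pi^+}(M>x)\le\sup_\pi P^{s,\pi}(M>x)\le Cf^+_s(x);$$

**b.** *either $m\ge-n$ under $\pi^-$, or there is a tail order $f^-_s$ such that, for all $x\ge0$,*
$$cf^-_s(x)\le\inf_\pi P^{s,\pi}(m<-x)\le P^{s,\pi^-}(m<-x)\le Cf^-_s(x).$$

*Proof.* We negate the rewards for Part b. Both parts then concern $P(M>x)$, which is maximized in Case a and minimized in Case b.

*Step 1: Exponential moments.* For an SD policy $\pi$ and $\lambda\ge0$, let $V^\pi(s,\lambda)=E^{s,\pi}e^{\lambda W}$. Then $V^\pi=\sum_{t\ge0}D_\pi^t\beta_\pi$ on $S$. Here $D_\pi(s,s')$ sums the probability times $e^{\lambda r}$ over the outcomes of $\pi(s)$ that lead to $s'\in S$, and $\beta_\pi(s)$ does the same for $g$.

The vector $\sum_{t<n}D_\pi^t\beta_\pi$ is strictly positive. Hence $V^\pi(s,\lambda)$ is finite iff $D_\pi$, restricted to the states reachable from $s$ under $\pi$, has spectral radius less than one. This holds exactly on an interval $0\le\lambda<\theta^\pi(s)$ with $\theta^\pi(s)\in(0,\infty]$. On this interval, $V^\pi(s,\cdot)$ is a quotient of entire functions by Cramer's rule. If $\theta^\pi(s)<\infty$, then this quotient has a pole at $\theta^\pi(s)$ by Fatou's lemma. If $\theta^\pi(s)=\infty$, then no cycle of positive reward is reachable under $\pi$, and thus $M\le n$.

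*Step 2: Policies near a critical parameter.* Let $\theta(s)$ be the minimum (Case a) or maximum (Case b) of $\theta^\pi(s)$ over all SD policies, and let $\theta(g)=\infty$. Fix a value $\theta$ of this function, and let
$$Z=\{s\in S\cup\{g\}:\theta(s)\ge\theta\},\qquad H=\{s\in S:\theta(s)=\theta\}.$$
An action in a state of $Z$ is *internal* if all of its outcomes lie in $Z$.

We claim that, for all $\lambda<\theta$ close enough to $\theta$, some SD policy is internal on $Z$, has finite moments $V$ on $Z$ that are optimal among SD policies, and satisfies
$$\Delta(s,a,\lambda):=E[e^{\lambda r}V(s',\lambda)\mid s,a]-V(s,\lambda)\ \begin{cases}\le0&\text{in Case a}\\ \ge0&\text{in Case b}\end{cases}\tag{1}$$
for all $s\in Z$ and all internal $a$.

In Case a, all actions in $Z$ are internal. Otherwise, for some $\pi$ and $\lambda<\theta$, an irreducible block of $D_\pi$ with spectral radius at least one could be reached from some $s\in Z$. Changing $\pi$ along a shortest path to this block would give $\theta(s)\le\lambda$. Thus all $D_\pi$ have spectral radius less than one on $Z\setminus\{g\}$. An SD policy that maximizes $\sum_{s\in Z}V^\pi(s,\lambda)$ satisfies (1), since changing an action that violates (1) would increase the sum. Iterating (1) shows that this policy is optimal.

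In Case b, let $V$ be the least solution in $[0,\infty]$ of $V(s)=\min_aE[e^{\lambda r}V(s')\mid s,a]$ with $V(g)=1$. Each $V^\pi$ is the least solution of the corresponding linear equation. Hence $V\le V^\pi$ for all SD policies, with equality for one that attains the minima. If $\lambda$ exceeds all values of $\theta(\cdot)$ below $\theta$, then $V$ is finite exactly on $Z$. This proves the claim.

There are finitely many SD policies, so one policy $\pi_\theta$ satisfies the claim along a sequence $\lambda_i\uparrow\theta$. From now on, $V=V^{\pi_\theta}$. The policy asserted by the lemma is $\pi^\circ(s)=\pi_{\theta(s)}(s)$. The sequence $\theta(s_t)$ is non-decreasing under $\pi^\circ$, and under every policy in Case a.

If $\theta=\infty$, then $M\le n$ on $Z$ under $\pi^\circ$ by Step 1. In Case a, these states are capped, since any reachable simple cycle is reachable under some SD policy. Now let $\theta<\infty$. By optimality along $\lambda_i$, the function $V(s,\cdot)$ has a pole at $\theta$ if $s\in H$, and no pole there if $s\in Z\setminus H$. Let $k(s)$ be the order of the pole, and let $f_s(x)=(1+x)^{k(s)-1}e^{-\theta x}$.

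*Step 3: A martingale.* For $s\in Z$, define
$$F(s,y)=\operatorname{Res}_{z=0}\ e^{-(\theta-z)y}\,V(s,\theta-z).$$
This function vanishes outside $H$. On $H$, it is $e^{-\theta y}$ times a polynomial of degree $k(s)-1$ with a positive leading coefficient. For internal $a$,
$$E[F(s',y-r)\mid s,a]-F(s,y)=\operatorname{Res}_{z=0}\ e^{-(\theta-z)y}\,\Delta(s,a,\theta-z).\tag{2}$$
The right side is zero if $\Delta$ has no pole, in particular for $a=\pi_\theta(s)$. Otherwise, it has the sign of the leading Laurent coefficient of $\Delta$ for all large $y$, and this is the sign in (1).

Choose $y_0\ge1$ such that (2) has the weak sign in (1) for all $y\ge y_0$, and such that $F(s,y)>0$ for $s\in H$ and $y\ge y_0-1$. Fix an initial state $s\in H$ and $x\ge0$, and let $y_t=x+y_0-w_t$. Then $y_t<y_0$ iff $w_t>x$, and $cf_s(x)\le F(s,y_0+x)\le Cf_s(x)$.

Stop when $w_t>x$ or $s_t\notin H$. Up to this time, $F(s_t,y_t)$ is a bounded martingale under $\pi^\circ$, and a bounded supermartingale under every policy in Case a. Let $M_H$ be the largest wealth before $H$ is left. The stopped value lies in $[c,C]$ if $M_H>x$ and is zero otherwise. Therefore
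$$P^{s,\pi^\circ}(M_H>x)\ge cf_s(x),\qquad P^{s,\pi}(M_H>x)\le Cf_s(x),\tag{3}$$
where $\pi$ is arbitrary in Case a and $\pi=\pi^\circ$ in Case b. The first inequality is the lower bound of Case a.

*Step 4: The upper bounds.* We use downward induction on $\theta$, with $\pi$ as in (3). Let $M'$ be the maximum of the reward accumulated after leaving $H$, so that $M\le M_H+1+M'$. By induction, there is $\theta'>\theta$ such that $M'\ge j$ has probability at most $Ce^{-\theta'j}$, conditional on the history until $H$ is left. Hence
$$P(M>x)\le C\sum_{j\ge0}e^{-\theta'j}(1+x)^{k(s)-1}e^{-\theta(x-j-2)}\le Cf_s(x).$$

*Step 5: The lower bound of Case b.* We use upward induction on $\theta$. Under an arbitrary policy, stop when $w_t>x$, when $s_t=g$, or when a non-internal action is chosen. Up to this time, $F(s_t,y_t)$ is a bounded submartingale.

In the first case, $M>x$ and $F\le C$. In the second case, $F=0$. In the third case, the next state satisfies $\theta(s')<\theta$ with probability at least $p$. By induction, $M>x$ then has conditional probability at least $ce^{-\theta(s')y_t}\ge cF(s_t,y_t)$. Optional stopping gives $F(s,y_0+x)\le C\,P(M>x)$. ∎

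The policy $\pi^-$ of Lemma 4 is our fallback policy. For a non-increasing *loss function* $\psi\ge0$, define the smallest expected loss from state $s$ and wealth $y$ as
$$\ell(s,y)=\inf_\pi E^{s,\pi}\psi(y+W).$$
It is non-increasing in $y$.

**Lemma 5.** *For all $\psi$, $s$ and $y$, we have $E^{s,\pi^-}\psi(y+m+b+n)\le C\ell(s,y)$.*

*Proof.* It suffices to show that $P^{s,\pi^-}(m+b+n<z)\le C\,P^{s,\pi}(W<z)$ for all $\pi$ and $z$. If $z\ge b$, then the probability on the right is at least $1/2$. Otherwise, let $x=b-z$. The left side is zero if $m\ge-n$ under $\pi^-$. If not, it is at most $Cf_s^-(x)$, while the probability on the right is at least $cf^-_s(x)$ by Lemmata 3 and 4b. ∎

The next lemma shows that a stop-loss level costs only a constant factor. Let $M_d$ be the largest wealth before the wealth first falls below $-d$.

**Lemma 6.** *For all sufficiently large $d$, the following holds. If $s'$ is not capped and is reachable from $s$, possibly with $s=s'$, then $P^{s,\pi^+}(M_d>x)\ge cf^+_{s'}(x)$ for all $x\ge0$.*

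*Proof.* A policy can move from $s$ to $s'$ with probability at least $p^n$, losing at most $n$. Thus $s$ is not capped and $f^+_{s'}\le Cf_s^+$, so we may assume that $s'=s$. The same comparison applies to the state in which the wealth first falls below $-d$. For $d\ge n$, the probability of first falling below $-d$ and then exceeding $x$ is therefore at most
$$Cf_s^+(x+d)\le C(1+d)^{k-1}e^{-\theta d}f_s^+(x).$$
For large $d$, this is at most half of the lower bound in Lemma 4a. ∎

**Example 2.** Consider one state with two actions. *Quitting* reaches the goal with reward zero. *Betting* stays with reward $+1$ or $-1$, each with probability $2/5$, and otherwise reaches the goal with reward zero. While the agent bets, $2^{w_t}$ and $2^{-w_t}$ are martingales if they are set to zero in the goal state. Betting thus reaches an integer wealth $x\ge0$ with probability $2^{-x}$. It does so before reaching $-1$ with probability
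$$\frac{2-2^{-1}}{2^{x+1}-2^{-x-1}}\ \ge\ \tfrac34\,2^{-x}.\tag{4}$$

## 7 Sufficiency of $n$ Switches

Fix a bounded non-decreasing *gain function* $\varphi\ge0$ and a loss function $\psi$. No constant in this section depends on them.

### 7.1 Restricted MDPs

For $Y\subseteq S$, a *$Y$-action* is an action whose outcomes all lie in $Y\cup\{g\}$. We write $s\to_Ys'$ if $s'$ can be reached from $s$ by zero or more $Y$-actions. We also use a dummy target $*$, with $s\to_Y*$ for all $s$.

For $s'\in S\cup\{*\}$, let $X(Y,s')$ be the set of all $s\in S$ that have a $Y$-action and satisfy $s\to_Ys'$. The MDP $\mathcal M(Y,s')$ consists of these states and their $Y$-actions, with all other states merged into the goal state. There are finitely many such MDPs, and all of them are goal-directed. We choose one depth $d$ and one set of constants for which Lemmata 4 and 6 hold in all of them.

For $s,s'\in S$, define
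$$Q_Y(s,s',x)=\sup_\pi P^{s,\pi}(M\ge x)\ \text{ in }\mathcal M(Y,s'),\qquad R_Y(s,u)=\sup_\pi E^{s,\pi}\varphi(u+M)\ \text{ in }\mathcal M(Y,*),$$
except that $Q_Y(s,s',x)=0$ unless $s\to_Ys'$.

Under any policy of the original MDP, $Q_Y(s,s',x)$ bounds the probability of reaching, by $Y$-actions only, a wealth of at least $x$ in a state $s''$ with $s''\to_Ys'$. This is so because all earlier states of such a trajectory lie in $X(Y,s')$.

### 7.2 Plans

Fix $\Lambda>0$. We define *plans* from $(Y,s,u)$, where $u\ge0$ is an integer, by downward induction on $Y$.

- The empty plan has *worth* $R_Y(s,u)$.
- Any other plan consists of a new state $q\in S\setminus Y$, a state $s'\in S$, an integer $u'\ge u$, and a plan from $(Y\cup\{q\},s',u')$ whose worth $\gamma'$ satisfies
$$\ell(q,u'+1)<\Lambda\gamma'.\tag{5}$$
Its worth is $Q_Y(s,s',u'-u-1)\,\gamma'$.

Let $\Gamma(Y,s,u)$ be the supremum of the worths of these plans. It is finite since $\varphi$ is bounded. The next lemma shows that any gain beyond what plans achieve is paid for with losses.

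**Lemma 7.** *There are constants $C_1,C_2>0$, independent of $\Lambda$, such that, for all $Y$, $s$, $u$ and $\pi$,*
$$E^{s,\pi}\varphi(u+M)\le C_1\Gamma(Y,s,u)+\frac{C_2}{\Lambda}E^{s,\pi}\psi(u+W).$$

*Proof.* We use downward induction on $Y$. Assume the claim with constants $C',C''$ for all larger sets $Y'$. Consider a history that ends in $s'$ and along which $u+w_t$ has never exceeded the integer $v$. By the monotonicity of $\varphi$ and $\psi$, the induction hypothesis gives
$$E[\varphi(u+M)\mid\text{history}]\le C'\,\Gamma(Y',s',v)+\frac{C''}{\Lambda}E[\psi(u+W)\mid\text{history}].\tag{6}$$
The history may include the action chosen in $s'$.

Let $T$ be the first time step at which the chosen action is not a $Y$-action. The trajectories with $T=\infty$ contribute at most $R_Y(s,u)\le\Gamma(Y,s,u)$ to the expected gain. This settles the case $Y=S$.

If $T<\infty$, then let $q\in S\setminus Y$ be a possible next state of the chosen action, selected by a fixed rule, and let $v=\lceil u+\max_{t\le T}w_t\rceil$. Call a triple $(s',q,v)$ *affordable* if
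$$\ell(q,v+1)<\Lambda\,\Gamma(Y\cup\{q\},s',v).$$
For an affordable triple, all plans from $(Y\cup\{q\},s',v)$ of nearly maximal worth satisfy (5). Hence
$$Q_Y(s,s',v-u-1)\,\Gamma(Y\cup\{q\},s',v)\le\Gamma(Y,s,u).\tag{7}$$

Suppose first that $(s_T,q,v)$ is not affordable. The conditional expected loss is then at least $p\,\ell(q,v+1)\ge p\Lambda\,\Gamma(Y\cup\{q\},s_T,v)$. By (6), these trajectories contribute at most $(C'/p+C'')\Lambda^{-1}E\psi(u+W)$.

Now suppose that $(s_T,q,v)$ is affordable and $s_T=s'$. Let $v^*\ge u$ be the smallest integer for which $(s',q,v^*)$ is affordable. It depends only on $s'$ and $q$. Let $T^*$ be the first time step with $u+w_t>v^*-1$. Then $T^*\le T$, and $u+w_t\le v^*$ up to time step $T^*$. For some $s''\in S$ with $s''\to_Ys'$, the trajectory thus belongs to the event
$$\mathcal E(s',q,s'')=\{T^*<\infty,\ \text{only $Y$-actions are used before }T^*,\ s_{T^*}=s''\}.$$
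This event is determined at time step $T^*$. Its probability is at most $Q_Y(s,s',v^*-u-1)$ and also at most $Q_Y(s,s'',v^*-u-1)$. We claim that
$$P(\mathcal E(s',q,s''))\,\Gamma(Y\cup\{q\},s'',v^*)\le\Gamma(Y,s,u).$$
If $\Gamma(Y\cup\{q\},s'',v^*)\ge\Gamma(Y\cup\{q\},s',v^*)$, then $(s'',q,v^*)$ is affordable, and we apply (7) to it. Otherwise, we apply (7) to $(s',q,v^*)$.

By (6) at time step $T^*$, each of the at most $n^3$ events contributes at most $C'\Gamma(Y,s,u)+C''\Lambda^{-1}E\psi(u+W)$. The claim for $Y$ follows with the constants $1+n^3C'$ and $C'/p+(1+n^3)C''$. ∎

We now set $\Lambda=2C_2$, fix the initial state $s_0$, and write $\Gamma_0=\Gamma(\emptyset,s_0,0)$ and $\ell_0=\ell(s_0,0)$. Every policy with $E\psi(W)<\infty$ has $E\psi(W)\ge\ell_0$, and therefore satisfies
$$E\varphi(M)-E\psi(W)\le C_1\Gamma_0-\ell_0/2.\tag{8}$$

### 7.3 From Plans to Ladders

Let $K_1=b+n+n(n+1)+d+2$.

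**Lemma 8.** *There is a ladder with at most $n$ rungs whose gain $G=E\varphi(M+K_1)$ satisfies*
$$G\ge c\,\Gamma_0\qquad\text{and}\qquad E\psi(m+K_1)\le C(G+\ell_0).$$

*Proof.* Take a plan from $(\emptyset,s_0,0)$ of worth at least $\Gamma_0/2$, namely the empty plan if $\Gamma_0=0$. It consists of *stages* $(Y_j,\hat s_j,u_j)$ for $j=0,\dots,J$, where $\hat s_0=s_0$ and $J\le n$. Let $\hat s_{J+1}=*$.

The worths $\gamma_j$ of the remaining plans satisfy $\gamma_J=R_{Y_J}(\hat s_J,u_J)$ and $\gamma_j=Q_j\gamma_{j+1}$, where
$$Q_j=Q_{Y_j}(\hat s_j,\hat s_{j+1},u_{j+1}-u_j-1)\in(0,1].$$
Both $\gamma_j$ and $u_j$ are non-decreasing in $j$, so (5) gives
$$\ell(q,u_j+1)\le\Lambda\gamma_j\qquad\text{for all }q\in Y_j.\tag{9}$$

*The ladder.* Stage $j$ is *active* if $\hat s_j$ is a non-goal state of $\mathcal M_j=\mathcal M(Y_j,\hat s_{j+1})$ and is not capped there. Stage 0 is not active, since all $\emptyset$-actions lead to the goal. Let $\hat z_0=0$ and $\hat z_{J+1}=\infty$. For $j<J$, let
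$$\hat z_{j+1}=\begin{cases}\hat z_j+\max(u_{j+1}-u_j-1,0)&\text{if stage $j$ is active,}\\ \hat z_j&\text{otherwise.}\end{cases}$$
If $j<J$ is not active, then $Q_j>0$ implies $u_{j+1}-u_j-1\le n$. Hence
$$\hat z_j\ge u_j-n(n+1)\qquad\text{for all }j\le J.\tag{10}$$

The ladder has one rung for each active stage $j$. This rung has the thresholds $\hat z_j$ and $\hat z_{j+1}$, the set $X(Y_j,\hat s_{j+1})$, and the policy $\pi^+$ of $\mathcal M_j$. We regard the other stages as being passed instantly. By induction on $j$, whenever stage $j$ is entered, the wealth is at least $\hat z_j$ and the current state $s$ satisfies $s\to_{Y_j}\hat s_j$.

*The gain.* If stage $j$ is active, then $\hat s_j$ is thus reachable in $\mathcal M_j$ from the state in which the stage is entered, and Lemma 6 applies.

For active $j<J$, let $x=\hat z_{j+1}-\hat z_j$. By Lemmata 6 and 4a, with conditional probability at least $cf^+_{\hat s_j}(x+1)\ge cQ_j$, the policy $\pi^+$ of $\mathcal M_j$ accumulates more than $x+1$ before it accumulates less than $-d$. One step earlier, it has accumulated more than $x$ and is still in a non-goal state of $\mathcal M_j$. On this event, the ladder enters stage $j+1$.

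On entering stage $J$, the conditional expectation of $\varphi(M+K_1)$ is at least $c\gamma_J$. If the stage is active, this follows from Lemmata 6 and 4a, (10) and the comparison principle. If not, it follows from $\gamma_J\le\varphi(u_J+n)\le\varphi(\hat z_J+K_1)$. Multiplying these bounds gives
$$G\ge c\,P(\text{stage $j$ is entered})\,\gamma_j\qquad\text{for all }j\le J.\tag{11}$$
The case $j=0$ is the first claim.

*The loss.* Let $\xi$ be the time step at which the ladder falls back to $\pi^-$, and let $m'$ be the minimum of the reward accumulated afterwards. The wealth is at least $-d-1$ up to time step $\xi$, so
$$\psi(m+K_1)\le\psi(b)+\psi(w_\xi+m'+K_1).$$
We have $\psi(b)\le2\ell_0$, since $P(W\le b)\ge1/2$ under every policy. If $s_\xi=g$, then the second term is at most $\psi(b)$ as well. If $\xi=0$, then its expectation is at most $C\ell_0$ by Lemma 5.

In all other cases, the last action before $\xi$ was a $Y_j$-action of some stage $j$. Then $s_\xi\in Y_j$ and $w_\xi\ge\hat z_j-d-1$. By Lemma 5, (10) and (9), the conditional expectation of the second term is at most $C\ell(s_\xi,u_j+1)\le C\gamma_j$. By (11), these cases contribute at most $CG$ in total. ∎

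### 7.4 Proof of Theorem 1

Let $c$ and $C$ be the constants of Lemma 8. Choose an integer $i$ such that $2^{-i}C\le1/2$ and $(2^{i-1}-1/2)\,c\ge C_1$. Define
$$z^*=K_1+ib+1,\qquad K=K_1+z^*+(i+1)b+1.$$
These numbers depend only on the MDP. Lemma 3 gives, for every policy,
$$P(W+K>z)\ge2^{i-1}P(M+K_1>z)\qquad\text{for }z\ge z^*-1,\tag{12}$$
$$P(m+K<z)\le2^{-i}P(m+K_1<z)\qquad\text{for }z\le z^*+1.\tag{13}$$
For (12), apply its first inequality $i$ times, starting at $x=z-K_1-ib\ge0$, and then its second inequality. For (13) with $z\le K_1$, start at $x=K_1-z$. For $z>K_1$, the probability on the right is one, and the one on the left is at most $P(m<-ib)\le2^{-i}$.

Now let $U$ be a utility function and $\pi$ be admissible at $s_0$. We add a constant to $U$ so that $U(z^*)=0$. Let $\psi=U^-$ and $\varphi=\min(U^+,h)$ for some $h>0$. Then $\ell_0<\infty$.

Let $\rho$ be the ladder of Lemma 8. We have $U_K(w_T)\ge\varphi(w_T+K)-\psi(m+K)$, and $w_T=W$ for all large $T$. By (12), (13), the comparison principle, Lemma 8 and (8),
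$$\begin{aligned}\underline v^\rho_{U_K}(s_0)&\ge E^\rho\varphi(W+K)-E^\rho\psi(m+K)\\&\ge2^{i-1}G-\tfrac12(G+\ell_0)\\&\ge C_1\Gamma_0-\ell_0/2\\&\ge E^\pi\varphi(M)-E^\pi\psi(W).\end{aligned}$$
As $h\to\infty$, the last expression tends to $E^\pi U^+(M)-E^\pi U^-(W)$. This is at least $\overline v^\pi_U(s_0)$ by Fatou's lemma. ∎

## 8 Necessity of $n$ Switches

We now prove Theorem 2. The MDP is a chain of states that offer increasingly efficient and increasingly dangerous bets.

### 8.1 The MDP

For $\theta,\alpha>0$, a *$(\theta,\alpha)$-bet* stays in its state with reward $+1$ with probability $p_+$ and with reward $-1$ with probability $p_-$. It otherwise reaches the goal with reward zero. The probabilities solve
$$p_+2^\theta+p_-2^{-\theta}=1=p_+2^{-\alpha}+p_-2^\alpha .$$
The solution is positive, and $p_++p_-<1$ by strict convexity.

While the agent bets, $2^{\theta w_t}$ and $2^{-\alpha w_t}$ are martingales, and $2^{-\alpha'w_t}$ is a submartingale for $\alpha'\ge\alpha$. (All of them are set to zero in the goal state.) Betting thus gains an integer $x\ge0$ at some time with probability $2^{-\theta x}$, and loses $x$ at some time with probability $2^{-\alpha x}$. The bet of Example 2 is the $(1,1)$-bet.

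For $i=1,\dots,n$, define
$$\theta_i=n+1-i,\qquad\Theta_i=\theta_i+\dots+\theta_n,\qquad B=4n^2\Theta_1,\qquad\alpha_i=(B+\Theta_i)/i.$$
The $\alpha_i$ are decreasing and at least $B/n>1$. The states are $1,\dots,n$, and the initial state is 1.

- State $i<n$ offers the $(\theta_i,\alpha_i)$-bet and a *move* to state $i+1$ with reward zero.
- State $n$ offers the $(1,1)$-bet and a *slide*. The slide stays with reward $-1$ with probability $2^{-\alpha_n}$ and otherwise reaches the goal with reward zero.

Every bet or slide reaches the goal with probability at least some $\kappa>0$, so the MDP is goal-directed. We may assume that $K\ge0$ is an integer. For $\delta=2^{-\alpha_n}/(20n)$ and a large integer $N$, let
$$U(w)=\mathbf 1\{w\ge nN\}-\delta\,2^{BN}\,\mathbf 1\{w\le-N\}.$$
This function is bounded, so all values exist and equal $EU(W)$.

### 8.2 A Policy with $n$ Switches

Bet in state $i<n$ until the wealth is $iN$, and then move. Bet in state $n$ until the wealth is $(n-1)N-1$, and then slide forever.

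This policy enters state $i$ with probability $2^{-N(\Theta_1-\Theta_i)}$ and wealth $(i-1)N$. It then reaches wealth $-N$ in state $i$ with probability at most $2^{\alpha_n}2^{-\alpha_iiN}=2^{\alpha_n}2^{-(B+\Theta_i)N}$. Its expected loss is thus at most $\frac1{20}2^{-N\Theta_1}$. By (4), it ends with wealth at least $nN$ with probability at least $\frac34\cdot\frac15\cdot2^{-N\Theta_1}$. Therefore
$$v^*_U(1)\ge\tfrac1{10}\,2^{-N\Theta_1}.\tag{14}$$

### 8.3 Policies with Fewer Switches

Consider a policy with at most $n-1$ switches and the utility function $U_K$. Let $\varepsilon=1/(2n)$, and let $\tau$ be the first time step with wealth $nN-K$. A step before $\tau$ is *reckless* if it is

1. a move into state $i$ at a wealth of at most $(i-1-\varepsilon)N$, or
2. a bet in state $n$ after bets in all of the states $1,\dots,n-1$.

After a step of the first kind, $2^{-\alpha_iw_t}$ is a submartingale under all remaining actions. The wealth thus reaches $-N-K$ or less with probability at least $2^{-\alpha_i(iN-\varepsilon N+K)}$. It is then final with probability at least $\kappa$. The conditional expected loss is at least
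$$\kappa\delta\,2^{(\alpha_i\varepsilon-\Theta_i)N-\alpha_iK},\qquad\text{where }\alpha_i\varepsilon\ge2\Theta_1.$$

After a step of the second kind, the policy cannot slide. Each pair of a bet and a move in the states $1,\dots,n-1$ has required its own switch, and a slide would require another one. The policy thus keeps betting, and its conditional expected loss is at least $\kappa\delta\,2^{(B-n-1)N}$.

For large $N$, both bounds exceed the largest possible gain, which is one. The conditional value after the first reckless step is thus negative. Hence the value of the policy is at most the probability that $\tau<\infty$ and no step is reckless.

On this event, let $x_0=0$. Let $x_i$ be the wealth at the move out of state $i$ if that move occurs before $\tau$, and let $x_i=nN-K$ otherwise. For large $N$, we have $(i-\varepsilon)N\le x_i\le nN$ for all $i\ge1$. Since $2^{\theta_iw_t}$ is a supermartingale in state $i$, each vector $(x_1,\dots,x_n)$ has probability at most
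$$\prod_{i=1}^n2^{-\theta_i(x_i-x_{i-1})}=2^{-(x_1+\dots+x_n)}.$$

No step of the second kind occurs, so some state $i$ sees no bet before $\tau$. For this state, $x_{i-1}=x_i$. Since $x_1>0$, we have $i\ge2$, and $x_{i-1}$ exceeds its lower bound by at least $N$. Therefore
$$x_1+\dots+x_n\ge N\Theta_1-n\varepsilon N+N=N\Theta_1+N/2.$$
The value of the policy is thus at most $(nN+1)^n\,2^{-N\Theta_1-N/2}$. This bound does not depend on the policy, and it is smaller than the right side of (14) for large $N$. ∎

## 9 Finiteness Conditions

Finiteness alone needs only one switch. Given $U$, call $s\in S$ *safe* if $m\ge-n$ under $\pi^-$ from $s$, or if

**F1:** $\displaystyle\int_0^\infty U^-(-x)\,f_s^-(x)\,dx<\infty$.

Let $Y_U$ be the set of safe states. The second condition refers to the MDP $\mathcal M(Y_U,*)$, which keeps only the actions that cannot lead to an unsafe state.

**F2:** In $\mathcal M(Y_U,*)$, either $s$ is capped or $\displaystyle\int_0^\infty U^+(x)\,f_s^+(x)\,dx<\infty$.

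**Theorem 9.** *For all $U$ and all $s\in S$, the optimal value $v^*_U(s)$ is finite iff $s$ is safe and F2 holds. More precisely,*

**a.** *if $s$ is not safe, then no policy is admissible at $s$;*

**b.** *if $s$ is safe, then $\pi^-$ is admissible at $s$ and $\underline v^{\pi^-}_U(s)>-\infty$;*

**c.** *if $s$ is safe and F2 holds, then $v^*_U(s)<\infty$;*

**d.** *if $s$ is safe and F2 fails, then an admissible ladder with one rung has value $+\infty$.*

*Proof.* A tail order $f$ is within constant factors of $\int_x^\infty f$ and of its own shifts. The comparison principle thus gives the following for every non-decreasing $\chi\ge0$ and every $y$. If $P(X>x)\le Cf(x)$ for $x\ge0$ and $\int\chi f<\infty$, then $E\chi(y+X)<\infty$. If $P(X>x)\ge cf(x)$ for $x\ge0$ and $\int\chi f=\infty$, then $E\chi(y+X)=\infty$.

By Lemmata 3 and 4b, an unsafe state therefore has $EU^-(y+W)=\infty$ for all policies and all $y$. A safe state has $E^{\pi^-}U^-(y+m)<\infty$ for all $y$. This proves Parts a and b.

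It also shows that admissible policies almost surely use only $Y_U$-actions. They are thus policies of $\mathcal M(Y_U,*)$. Their values are at most $EU^+(M)$, which is uniformly bounded under F2 by Lemma 4a. This proves Part c.

For Part d, use one rung with the thresholds $0$ and $\infty$, the set $X(Y_U,*)$, and the policy $\pi^+$ of $\mathcal M(Y_U,*)$. This ladder falls back in a safe state or the goal state, with a wealth of at least $-d-1$. Hence $EU^-(m)<\infty$. By Lemmata 6 and 3, it has $P(W>x)\ge cf^+_s(x)$, so $EU^+(W)=\infty$. Fatou's lemma gives the value $+\infty$. ∎

The parameters of the tail orders are the locations and orders of the poles in the proof of Lemma 4. Exponential utility functions near their critical parameters thus determine finiteness for all utility functions.

The switch in Part d cannot be avoided. Consider the MDP of Example 2 and $U(w)=2^w-4^{-w}$. This function is concave for losses and convex for large gains, like the one that Friedman and Savage [4] proposed for people who buy both insurance and lottery tickets. Under every stationary policy, randomized or not, $w_T$ is symmetric. Hence, for all $K$ and $T$,
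$$EU_K(w_T)=E\big[2^K2^{w_T}-4^{-K}4^{w_T}\big]\le16^K/4 .$$
In contrast, betting until the wealth is $-1$ and then quitting has bounded losses. By (4), it ends with each integer wealth $x\ge0$ with probability at least $\frac3{20}2^{-x}$, so its value is $+\infty$. The reduction of finiteness to stationary policies, which [5] notes for linear and exponential utility functions, therefore fails for general ones.

## 10 Conclusions

We determined how many switches between stationary deterministic policies a planner needs for goal-directed MDPs with rewards of both signs and general utility functions. Table 1 summarizes the results.

Table 1: Switches Needed in the Worst Case with $n$ Non-Goal States

| Requirement, for all utility functions | Switches | Reference |
|---|---|---|
| Decide whether the optimal value is finite | exactly 1 | Section 9 |
| Reach the optimal value with a fixed side payment | exactly $n$ | Theorems 1 and 2 |
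| Reach the optimal value without a side payment | unbounded | Example 1 |

The results have three limitations. The side payment is uniform over all utility functions but can be large, and we have not estimated it or studied how to find a good ladder efficiently. We do not compare against policies whose expected gains and losses are both infinite. Finally, we do not know whether a bounded number of switches suffices for MDPs in which rewards can accumulate forever.
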